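\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\spn}{sp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\hVar}{\hat{\mathbb{V}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hcV}{\hat{\mathcal{V}}}

\begin{document}

\title{Optimal Regret for Periodic MDP\\ with No Logarithm of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider average reward learning in a Markov decision process (MDP) with $S$ states and $A$ actions whose rewards and transitions repeat with period $N$. Aniket and Chattopadhyay bounded the regret after $T$ steps by $34DSN\sqrt{AT\log(T/\delta)}$, where $D$ is the diameter of the augmented MDP. We give an algorithm, PMOSS, whose regret is $O(\sqrt{BSNAT\log(e/\delta)})$ plus a term that is nearly linear in $DSNA$ and does not depend on $T$. Here $B\le D$ is the span of the optimal bias within one period index, which can stay bounded as $N$ grows. The algorithm knows none of $B$, $D$ and $T$. Lower bounds show that the leading term is optimal up to a universal constant.
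\end{abstract}

\section{Introduction}
In online reinforcement learning (RL), an agent controls an unknown Markov decision process (MDP) along a single trajectory. Its performance is measured by the regret against the best long-run average reward. Many environments change with time in a repeating pattern. General methods for non-stationary RL, such as \cite{cheung}, pay for the total variation of the model. In a periodic environment this variation grows linearly with the horizon $T$, and so do their regret bounds.

Aniket and Chattopadhyay \cite{ac22} studied learning in an MDP with $S$ states, $A$ actions and a known period $N$. They attach the period index to the state and obtain a stationary MDP of diameter $D$. Their algorithm PUCRL2 adapts UCRL2 \cite{jaksch} and has regret at most $34DSN\sqrt{AT\log(T/\delta)}$ with probability $1-\delta$. In \cite{ac23} they reduce the leading term to $O(DS\sqrt{NAT\log(T/\delta)})$.

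Better bounds follow by running recent stationary algorithms on the augmented MDP. With $h^*$ the optimal bias, Zhang and Ji \cite{zj19} and Boone and Zhang \cite{bz24} obtain the leading term $\tilde O(\sqrt{\spn(h^*)SNAT})$. The strongest result we know is that of Zamir, Zurek and Chen \cite{focus}, which adapts to the variance and has much smaller lower-order terms. In all these results the leading term carries logarithms of $T$, and the lower-order term is at least quadratic in $S$ in the worst case.

In episodic RL these two losses have been removed separately. Zhang, Chen, Lee and Du \cite{zcld} are optimal up to logarithms for every number of episodes. Their proof uses the fact that an episode never returns to an earlier step, whereas a periodic MDP returns to every index. Zamir, Boone, Zurek and Chen \cite{loggap} remove the logarithms from the leading term, with a lower-order term quadratic in $S$. Their bonus is tuned with the known episode length, which has no known counterpart in our problem. Chen \cite{chen} shows that in the horizon-free episodic model such factors cannot be removed altogether.

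Our contributions are as follows.
\begin{itemize}
\item We propose PMOSS and prove a regret bound with leading term $O(\sqrt{BSNAT\log(e/\delta)})$, where $B\le D$ is the bias span within one period index. The remaining term is nearly linear in $DSNA$ and is independent of $T$ (Theorem~\ref{thm:upper}). We know of no published average reward bound with an optimal logarithm-free leading term, even for $N=1$.
\item We introduce two devices for this purpose. \emph{Random forgetting} controls the dependence between the data and the value function in the presence of cycles. A \emph{pilot run} tunes the exploration to the unknown variance of the optimal policy.
\item We prove lower bounds within the class of periodic MDPs that match the leading term up to a constant (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Problem Formulation}
A periodic MDP (PMDP) has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and a known period $N\ge1$. The period index of time $t$ is $((t-1)\bmod N)+1$. Given the past, the reward $R_t\in[0,1]$ and the next state follow an unknown law that depends only on the state, the period index and the action.

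Following \cite{ac22}, we work with the augmented MDP (AMDP) on $\mathcal X=\mathcal S\times\{1,\dots,N\}$. It is stationary and has
\[
m=SNA
\]
\emph{pairs} $z=(x,a)\in\mathcal X\times\mathcal A$. Playing $z$ produces an \emph{outcome} $(R,X')$, made of the reward and the next augmented state. For a function $Y$ of the outcome, $P_zY$ and $\Var_z(Y)$ denote its mean and variance. A function $f$ on $\mathcal X$ is identified with $f(X')$. We write $\spn(Y)=\sup Y-\inf Y$.

Let $d_y(x)$ be the least expected time needed to reach $y$ from $x$. We assume that the diameter
\[
D=\max\{1,\ \max\nolimits_{x,y}d_y(x)\}
\]
is finite. The quantity $D_{aug}$ of \cite{ac22} takes the starting index to be $1$. Since $D_{aug}\ge N-1$, the two differ by a factor of at most $2$.

We use one standard fact \cite[Chapters 8--9]{puterman}: in a finite communicating MDP the optimal average reward does not depend on the initial state, and the optimality equation has a solution. For the AMDP this gives $\rho^*$ and $h^*$ with
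\[
\rho^*+h^*(x)=\max_aP_{x,a}(R+h^*).
\]
As $P_{x,a}h^*\le h^*(x)+1$, following a fastest policy between two states shows that $\spn(h^*)\le D$. Fix any solution and put
\begin{equation}\label{eq:B}
B=\max\Big\{1,\ \max_{1\le i\le N}\spn\big(h^*(\cdot,i)\big)\Big\}\le D .
\end{equation}
The aim is to minimize the regret $\Delta(T)=T\rho^*-\sum_{t\le T}R_t$.

\section{The proposed algorithm}
\subsection{PMOSS algorithm}
PMOSS works in stages $j=1,2,\dots$. Let $\beta_0=\log(e/\delta)$, and let $c_0\ge1000$ be a universal constant. Stage $j$ uses the parameters
\begin{equation}\label{eq:par}
H=2^{j+2},\quad \eta=\frac1{300H},\quad \iota=c_0\log(mH\beta_0),\quad L=\iota+\beta_0,\quad G=H\iota^2L,\quad \tau=\lceil mG^2\rceil .
\end{equation}
Here $H$ limits the span of the value function, and $G$ is the regret that the stage may spend on each pair. A stage consists of two \emph{runs}, each of which starts with no data. A run has a confidence level $\beta\in\{L,\beta_0\}$, and sets
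\[
\theta=G^2/\beta,\qquad \lambda=\beta/G .
\]

During a run every pair keeps a list of its outcomes. Its \emph{sample} consists of the first $n$ entries, where $n$ is the largest power of two not exceeding the length of the list ($n=0$ for an empty list). Let $\hat P_z$ and $\hVar_z$ be the mean and variance under the empirical law of the sample. Define
\begin{align}
\ell(w)&=\beta+\log(1+\theta/w),\qquad \Phi(w)=\sqrt{w\,\ell(w)},\qquad\Phi(0)=0,\nonumber\\
b_n(v)&=\frac4n\,\Phi\Big(nv+\frac{8L}{\eta^2}\Big)+\lambda v+\frac{7L}{\eta n},\label{eq:bonus}\\
Q_z(f)&=\min\Big\{2+\max f,\ \ \hat P_z(R+f)+b_n\big(\hVar_z(R+f)\big)\Big\}.\nonumber
\end{align}
For $n=0$ put $Q_z(f)=2+\max f$ and $\hVar_z=0$.

\begin{algorithm}[H]
\caption{PMOSS}
\begin{algorithmic}
\STATE \textbf{Input:} $S,A,N$ and $\delta\in(0,1)$.
\FOR{stage $j=1,2,\dots$, with parameters \eqref{eq:par}}
\STATE \textbf{1. Pilot run:} $K_p=\textsc{Run}(L,\infty)$.
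\STATE \textbf{2. Main run:} $\textsc{Run}(\beta_0,\lceil K_pL/\beta_0\rceil)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Run}(\beta,K_{\max})$}
\begin{algorithmic}
\STATE \textbf{Initialization:} empty all lists; $K=0$; $\hcV=0$.
\WHILE{$K<K_{\max}$ and $\hcV<m\theta$}
\STATE \textbf{1. Planning:} if $K=0$ or a sample has changed, compute $\tilde V$ as in Section~\ref{sec:vi}.
\STATE \textbf{2. Span test:} if $\spn(\tilde V)>H-1$, leave the loop.
\STATE \textbf{3. Acting:} in the current state $x$, play a pair $z=(x,a)$ that maximizes $Q_z(\tilde V)$. Let $n$ be its sample size. Add $1$ to $K$ and $1+\hVar_z(R+\tilde V)$ to $\hcV$.
\STATE \textbf{4. Forgetting:} if $m\ge2L$ and $n\ge1$, then with probability $1/(\iota n)$ erase the list of $z$. If the list is not erased, append the new outcome to it.
\ENDWHILE
\STATE \textbf{Return} $K$.
\end{algorithmic}
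\end{algorithm}

The shrinking logarithm $\ell$ comes from MOSS \cite{moss}. Making it depend on the variance, and averaging the resulting loss of optimism along the optimal policy, are ideas of \cite{loggap}. The use of a monotone bonus is from \cite{mvp}.

The term $\lambda v$ rewards variance. If the optimal policy has a large variance, the pilot run is therefore drawn to large variances and ends early. This shortens the main run by the right amount.

Forgetting has a different purpose. An erased sample cannot influence later value functions, so the errors of the samples at the moments of erasure can be bounded one after another. These moments are random, so they represent all steps of the run.

\subsection{Modified value iteration}\label{sec:vi}
As in \cite{focus}, we plan with a discount factor close to one and a limit on the span; span limits also appear in \cite{scal}. We impose the limit by allowing a fictitious jump to any state at cost $H$:
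\[
(\mathcal Tf)(x)=\frac{\tau}{\tau+1}\max\Big\{\max_aQ_{x,a}(f),\ \max f-H\Big\}.
\]
By Lemma~\ref{lem:op} below, $\mathcal T$ is a contraction with a fixed point $V$, so no aperiodicity transformation is needed. We let $\tilde V$ be the result of $\lceil(\tau+1)\log(2\tau^2)\rceil$ iterations from $0$. Then $\|\tilde V-V\|_\infty\le1/\tau$.

\subsection{Analysis}
\begin{theorem}\label{thm:upper}
There are universal constants $c_0$ and $C$ with the following property. For every PMDP with finite $D$, every initial state, every $\delta\in(0,1)$ and every $T\ge1$, the regret of PMOSS satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta(T)\le C\sqrt{B\,SNA\,T\log\frac e\delta}\;+\;C\,D\,SNA\,\Lambda^2\Big(\Lambda+\log\frac e\delta\Big),
\end{equation}
where $\Lambda=\log\big(2DSNA\log(e/\delta)\big)$. The right side of \eqref{eq:main} also bounds $\E\Delta(T)$.
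\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:upper}.
\end{proof}

In particular, $\delta=1/2$ gives $\E\Delta(T)=O\big(\sqrt{BSNAT}+DSNA\log^3(2DSNA)\big)$ for all $T$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds for all $S\ge4$, $A\ge2$, $N\ge1$ and every algorithm.
\begin{itemize}
\item[(a)] If $B_0\ge2$ and $T\ge CB_0SNA$, then $\E\Delta(T)\ge c\sqrt{B_0SNAT}$ on some PMDP with $B\le B_0$. Its diameter is bounded in terms of $B_0,S,N$ only.
\item[(b)] If $D_0\ge10(N+1+\log_2S)$, $\delta\le c$ and $T\ge CD_0SNA\log(1/\delta)$, then on some PMDP with $D\le D_0$ we have $\Delta(T)\ge c\sqrt{D_0SNAT\log(1/\delta)}$ with probability greater than $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Since $B\le D$, the bound \eqref{eq:main} is $O(\sqrt{DSNAT\log(e/\delta)})$ as soon as $T\ge DSNA\Lambda^6\log(e/\delta)$. This matches Theorem~\ref{thm:lower}(b) in all six parameters. At $T\asymp DSNA\log(1/\delta)$ that lower bound is still linear in $T$. Only a range of horizons of relative width $\Lambda^6$ is therefore left open. On the event of Theorem~\ref{thm:upper}, the number of arithmetic operations is polynomial in $S,N,A,D,T$ and $\log(1/\delta)$.
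\end{remark}

\section{Comparison with other algorithms}
The comparison is analytical. Our constants are large and have not been optimized, and we report no simulations.

\subsection{Regret of existing algorithms for PMDP}
The table lists the earlier guarantees when they are applied to the AMDP. In it, $s^*=\spn(h^*)$, and $\mathrm{Var}$ is the cumulative variance of \cite{focus}, which is $\tilde O(s^*T+s^{*2})$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Algorithm & Leading term & Other term\\
\hline
PUCRL2 \cite{ac22} & $34DSN\sqrt{AT\log(T/\delta)}$ & none\\
PUCRLB \cite{ac23} & $O(DS\sqrt{NAT\log(T/\delta)})$ & $\tilde O(DS^2NA)$\\
PMEVI-DT \cite{bz24} & $\tilde O(\sqrt{s^*SNAT})$ & $\tilde O(s^*(SN)^{5/2}A^{3/2}T^{9/20})$\\
FOCUS \cite{focus}, given $s^*$ & $\tilde O(\sqrt{SNA\,\mathrm{Var}})$ & $\tilde O(s^*S^2NA)$\\
FOCUS \cite{focus}, not given $s^*$ & $\tilde O(\sqrt{s^*SNAT})$ & $\tilde O(s^{*2}(SN)^3A)$\\
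PMOSS & $O(\sqrt{BSNAT\log(e/\delta)})$ & $\tilde O(DSNA)$, free of $T$\\
\hline
\end{tabular}
\end{center}

The results of \cite{bz24,focus} also cover weakly communicating MDPs, which we do not treat. The variance-dependent bound of \cite{focus} can be smaller than ours on particular instances, for example deterministic ones.

\subsection{An example}
The diameter is always at least $N-1$, but $B$ need not grow with $N$. Suppose that for every index, all states $s,s'$ and every action $a$, there is an action $a'$ such that the next-state laws of $(s,a)$ and $(s',a')$ are within total variation distance $1-p$. The optimality equation then gives $\spn(h^*(\cdot,i))\le1+(1-p)\spn(h^*(\cdot,i+1))$, so $B\le1/p$.

The two-state transition law simulated in \cite{ac22} has this property with $p=1/5$, and has $D\le N+5$. For any rewards in $[0,1]$ and fixed $\delta$, Theorem~\ref{thm:upper} gives regret $O(\sqrt{NT}+N^2\log^3(2N))$. The bound of \cite{ac22} is of order $N^2\sqrt{T\log T}$ there.

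\section{Conclusion}
We have determined the minimax regret of periodic MDPs up to a universal constant, once the horizon exceeds a threshold that is nearly linear in $DSNA$. The leading term involves neither the diameter nor a logarithm of the horizon. We do not know whether the logarithms in the second term of \eqref{eq:main} are necessary, or whether the same bound holds without forgetting.

\appendices
\section{PROOF OF THEOREM 1}\label{app:upper}
We show that a stage costs $O(mG)$ regret, and that it lasts $\Omega(mG^2/(B\beta_0))$ steps once $H\ge8D$. Appendix~\ref{sec:split} sets up a single run. Appendix~\ref{sec:fail} bounds the loss of optimism, and Appendix~\ref{sec:forget} bounds the error caused by reusing data. Appendix~\ref{sec:good} combines these bounds, and Appendix~\ref{sec:complete} sums over the stages.

The letter $C$ denotes universal constants. Up to and including Lemma~\ref{lem:stage}, they do not depend on $c_0$.

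\subsection{Splitting into runs}\label{sec:split}
Fix a run, condition on everything before it, and number its steps from $1$. It has at most $\tau$ steps, because $\hcV$ grows by at least $1$ per step. It has at least one step, because $\tilde V$ is constant at the start.

From $\tau\le(mH\beta_0)^3\iota^6$ and $\iota\ge2000$ we get $\log\tau\le\iota/25$. We will use the relations
\begin{equation}\label{eq:rel}
e^{-L}\le\delta\tau^{-25},\qquad 1+\log_2\tau\le\iota/10,\qquad \lambda\theta=G,\qquad \lambda H\le HL/G=\iota^{-2},\qquad\lambda\le\eta .
\end{equation}
Seven events (E1)--(E7) are introduced below. Each fails with probability at most $\tau^6e^{-L}$. The run is \emph{good} if all of them hold.

\subsubsection{The operator}
Let $\mathcal F=\{f:0\le f\le2\tau,\ \spn(f)\le H+2\}$.

\begin{lemma}\label{lem:op}
We have $0\le b_n'\le2\eta$. On $\{f:\spn(f)\le10H\}$, each $Q_z$ is monotone, commutes with adding constants, and is $1$-Lipschitz in the maximum norm. The operator $\mathcal T$ is a $\frac\tau{\tau+1}$-contraction of $\mathcal F$. If the span test is passed, its fixed point satisfies $\spn(V)\le H$ and
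\begin{equation}\label{eq:fix}
(1+1/\tau)V(x)=\max_aQ_{x,a}(V)\quad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
Since $(w\ell(w))'=\ell(w)-\theta/(w+\theta)\in[0,\ell(w)]$, we have $0\le\Phi'(w)\le\frac12\sqrt{\ell(w)/w}$. For $w\ge8L/\eta^2$ we have $\ell(w)\le2L$, so $4\Phi'(w)\le\eta$. Hence $0\le b_n'\le\eta+\lambda\le2\eta$.

Let $Y_1,\dots,Y_n$ be the sample values of $Y=R+f$. The derivative of $\hat P_zY+b_n(\hVar_z(Y))$ in $Y_k$ is $\frac1n(1+2b_n'\cdot(Y_k-\hat P_zY))$. It is nonnegative when $\spn(f)\le10H$, and this set of functions is convex. So $Q_z$ is monotone there. It clearly commutes with constants, and these two properties imply the Lipschitz bound.

Finally, $\min f\le Q_z(f)\le2+\max f$, so $\mathcal T$ maps $\mathcal F$ into itself. If the test is passed, then $\spn(V)\le H-1+2/\tau\le H$. Thus $Q_z(V)\ge\max V-H$, which gives \eqref{eq:fix}.
\end{proof}

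\subsubsection{Tapes}
We draw the randomness of the run in advance. Each pair $z$ has a sequence of independent \emph{tapes}. A tape holds $\tau$ independent outcomes of $z$ and, independently, the erasure coins for the corresponding steps. The bias of a coin is determined by its position on the tape. After each erasure, the pair moves on to its next tape.

On one tape, a sample size $n\ge1$ is in force for at most $n$ plays of the pair. By \eqref{eq:rel}, a tape therefore contains an erasing coin with some probability $q\le1/10$. Let $J_z$ be the index of the first tape of $z$ with no erasing coin, and call the first $J_z$ tapes \emph{usable}. No other tape is read. The $J_z$ are independent of each other and of all outcomes. Also $\E J_z\le2$ and $\E e^{J_z-1}=(1-q)/(1-eq)\le e^{1/2}$. If $m<2L$, all $J_z$ equal $1$. In either case the following event fails with probability at most $e^{-L}$:
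\begin{itemize}
\item[(E1)] $\sum_zJ_z\le2m$.
\end{itemize}
Let $z_t=(x_t,a_t)$ be the pair played at step $t$, and let $n_t$ be its sample size. On (E1) there are at most $m$ erasures, at most $2m$ steps with $n_t=0$, and at most $m\iota$ changes of a sample. Moreover $\sum_{t:n_t\ge1}1/n_t\le m\iota$.

A \emph{possible sample} $(\omega,n)$ consists of the first $n$ outcomes of a tape $\omega$ of index at most $m+1$, where $n\le\tau$ is a power of two. There are at most $\tau^3$ of them.

\subsubsection{A comparison MDP}
Add to the AMDP the possibility of jumping to any state in one step, with reward $-H$. The resulting MDP is communicating, so there are $\rho\in[\rho^*,1]$ and $h$ with
\begin{equation}\label{eq:jump}
\rho+h(x)=\max\big\{\max_aP_{x,a}(R+h),\ \max h-H\big\}.
\end{equation}
In particular $\spn(h)\le H+1$. Let $\pi$ be a maximizing policy. If $H\ge D$, we take $(\rho,h)=(\rho^*,h^*)$ and let $\pi$ use no jumps. Let $P^\pi$ be the transition matrix of $\pi$, and let $\mu$ be one of its stationary distributions. These objects are deterministic, and are the same in both runs of a stage.

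For $z=(x,a)$ put
\[
g_z=\rho+h(x)-P_z(R+h)\ge0,\qquad\sigma_z^2=\Var_z(R+h)\le H^2 .
\]
Let $\sigma^2(x)=\sigma^2_{x,\pi(x)}$, with value $0$ where $\pi$ jumps, and let $\sigma_*^2=\sum_x\mu(x)\sigma^2(x)$. Put $B_H=B$ if $H\ge D$, and $B_H=H+1$ otherwise. The next lemma is a periodic form of the usual total variance bound (compare \cite{focus}).

\begin{lemma}\label{lem:var}
There is $\bar h:\mathcal X\to[0,B_H]$ such that, for every $z=(x,a)$,
\begin{equation}\label{eq:var}
\Var_z(h)=\Var_z(\bar h)\le P_z\bar h^2-\bar h(x)^2+2B_H(1+g_z).
\end{equation}
Moreover $\sigma_*^2\le5B_H$.
\end{lemma}
\begin{proof}
If $H<D$, take $\bar h=h-\min h$. If $H\ge D$, take $\bar h(s,i)=h(s,i)-c_i$ with $c_i=\min_sh(s,i)$. The next index is deterministic, so variances are unchanged. The optimality equation at a minimizing state gives $c_{i+1}-c_i\le\rho$.

In both cases $\bar h(x)-P_z\bar h\le1+g_z$. Now \eqref{eq:var} follows from
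\[
\Var_z(\bar h)=P_z\bar h^2-\bar h(x)^2+(\bar h(x)-P_z\bar h)(\bar h(x)+P_z\bar h).
\]
It also holds, with $g=0$, for a jump of $\pi$, since such a jump increases $\bar h$. Average \eqref{eq:var} under $\mu$ and use $\sigma_z^2\le\frac12+2\Var_z(h)$ to get $\sigma_*^2\le\frac12+4B_H$.
\end{proof}

\subsubsection{Elementary tools}
If $Y$ is centered and $|sY|\le1$, then $\E e^{sY}\le e^{s^2\E Y^2}$. Let $Y_t$ be martingale differences with conditional variances $v_t$, and let $s>0$ satisfy $|sY_t|\le1$. The maximal inequality for nonnegative supermartingales gives
\begin{equation}\label{eq:mart}
\Prob\Big\{\exists K:\ \sum_{t\le K}Y_t>s\sum_{t\le K}v_t+y/s\Big\}\le e^{-y}.
\end{equation}

Consider a sample of size $n$ of a pair $z$, and a function $Y$ of the outcome with $\spn(Y)\le1/(4\eta)=75H$. With $\bar Y=Y-P_zY$, define
\[
\cE_1(Y)=\eta n\big(|\hat P_z\bar Y|-\eta\Var_z(Y)\big)_+,\qquad\cE(Y)=\max\{\cE_1(Y),\ \cE_1(\eta\bar Y^2)\}.
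\]

\begin{lemma}\label{lem:dev}
We always have
\begin{equation}\label{eq:dev}
|(\hat P_z-P_z)Y|\le\eta\Var_z(Y)+\frac{\cE(Y)}{\eta n},\qquad|\hVar_z(Y)-\Var_z(Y)|\le\frac{\Var_z(Y)}2+\frac{2\cE(Y)}{\eta^2n}.
\end{equation}
For a fixed possible sample and fixed $Y$, $\E e^{\cE(Y)}\le5$. If $Y'$ is another such function and $\|Y-Y'\|_\infty\le1/\tau$, then $|\cE(Y)-\cE(Y')|\le1$.
\end{lemma}
\begin{proof}
Write $v=\Var_z(Y)$ and $\cE=\cE(Y)$. The first bound holds by definition. Since $\Var_z(\eta\bar Y^2)\le v/16$, we have $|\hat P_z\bar Y^2-v|\le v/16+\cE/(\eta^2n)$. Also $(\hat P_z\bar Y)^2\le|\hat P_z\bar Y|/(4\eta)\le v/4+\cE/(4\eta^2n)$. Together these give the second bound.

Next, $\cE$ is the maximum of $0$ and four variables, each with exponential moment at most $1$. Finally, changing $Y$ by $\epsilon$ changes $\bar Y$ by at most $2\epsilon$ and $\eta\bar Y^2$ by at most $\epsilon$. So each $\cE_1$ changes by at most $3\eta n\epsilon$.
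\end{proof}

We will repeatedly use the concave function $F(u)=3u-u^2$ on $[0,1]$. Its difference quotients lie in $[1,3]$. For $\psi:\mathcal X\to[0,1]$,
\begin{equation}\label{eq:F}
P_zF(\psi)=F(P_z\psi)-\Var_z(\psi),\qquad\Var_z(F(\psi))\le9\Var_z(\psi).
\end{equation}
Suppose that $\phi=\kappa F(\psi)$ with $0<\kappa\le4H$, and that $\cE(\phi)\le L$. Then \eqref{eq:dev}, \eqref{eq:F} and $36\eta\kappa\le1$ give
\begin{equation}\label{eq:absorb}
\hat P_z\phi+2\eta\hVar_z(\phi)\le P_z\phi+4\eta\Var_z(\phi)+\frac{5L}{\eta n}\le\kappa F(P_z\psi)+\frac{5L}{\eta n}.
\end{equation}

\subsection{Dealing with failing confidence bounds}\label{sec:fail}
The bonus of a main run is too small to be valid for all pairs at once, so we measure by how much it fails. Let $\omega$ be a tape of $z$, let $n\le\tau$ be a power of two, and put $w=n\sigma_z^2$. Let $\chi=\chi_{\omega,n}$ be the least nonnegative number with
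\begin{equation}\label{eq:chi}
n\,|(\hat P_z-P_z)(R+h)|\le2\sqrt{w\chi}+\chi/\eta .
\end{equation}
Bernstein's inequality gives $\Prob\{\chi>y\}\le2e^{-y}$. Hence $\E\sqrt{(\chi-y)_+}\le2e^{-y}$ for $y\ge0$. Summing over the usable tapes of $z$ and over all such $n$, define
\[
\xi_z=\min\Big\{\eta\sigma_z^2,\ \sum_{\omega,n}\frac2n\sqrt{w\,(\chi-\ell(w))_+}\Big\},\qquad
\Gamma_1=\sum_z\sum_{\omega,n}\sqrt{w\,\big(\chi-\beta-\log(1+w/\theta)\big)_+}.
\]
Terms with $w=0$ are zero. Put $\xi(x)=\xi_{x,\pi(x)}$, with value $0$ where $\pi$ jumps, and $\xi_*=\sum_x\mu(x)\xi(x)$.

The summands above have means at most $4\sigma_z^2e^{-\beta}\sqrt w/(w+\theta)$ and $2\theta e^{-\beta}\sqrt w/(w+\theta)$ respectively. Along a geometric sequence of ratio $2$, we have $\sum\sqrt w/(w+\theta)\le C/\sqrt\theta$. As $J_z$ is independent of the outcomes and $\E J_z\le2$,
\begin{equation}\label{eq:means}
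\E\xi_*\le Ce^{-\beta}\sigma_*^2/\sqrt\theta,\qquad\E\Gamma_1\le Ce^{-\beta}m\sqrt\theta,\qquad\text{and always}\quad H\xi_*\le\sigma_*^2 .
\end{equation}

We now build a correction to $h$ that spreads the failures over the states. Let $\bar\xi(x)$ be $\xi(x)$ rounded up to a multiple of $1/\tau$, and put
\[
\zeta(x)=\frac1{4H}\Big(\frac{\lambda\sigma^2(x)}{12}-\bar\xi(x)\Big)\in[-\tfrac14,\tfrac14].
\]
Consider the chain $P^\pi$ with rewards $\zeta$, together with jumps to any state with reward $-3/4$. This MDP is communicating. Let $\alpha\le1/4$ be its optimal average reward. Let $u$ be a solution of its optimality equation, chosen by a fixed rule from $\zeta$. Then $\psi=\max u-u$ satisfies
\begin{equation}\label{eq:psi}
\psi(x)=\alpha+\min\{P^\pi\psi(x)-\zeta(x),\ 3/4\},\qquad\min\psi=0 .
\end{equation}
Averaging under $\mu$ gives $\alpha\ge\sum_x\mu(x)\zeta(x)\ge-1/4$. Also $0\le\psi\le1$. Put
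\[
\phi=4HF(\psi),\qquad\phi_y=3DF(d_y/D)\quad(y\in\mathcal X).
\]
The next two events are:
\begin{itemize}
\item[(E2)] Every possible sample has $\chi\le L$ and $\cE(R+h)\le L$. It has $\cE(f)\le m\iota+L$ for all $f$ on $\mathcal X$ with $\spn(f)\le3H$. If $H\ge8D$, it also has $\cE(\phi_y)\le L$ for all $y$.
\item[(E3)] Every possible sample of a pair $(x,\pi(x))$ has $\cE(\phi)\le L$.
\end{itemize}
The probability bound for (E2) follows from Lemma~\ref{lem:dev} and a union bound. For the statement about all $f$, shift $f$ into $[0,3H]^{\mathcal X}$ and use a grid of mesh $1/\tau$, which has at most $\tau^{3m}$ points. For (E3), note that $\phi$ depends on the tapes of $(x,\pi(x))$ only through $\bar\xi(x)$. This takes at most $\tau^2$ values. Condition on the tapes of the other pairs and take a union bound over these values.

\begin{lemma}\label{lem:opt}
In a good run, every fixed point $V$ that occurs satisfies
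\begin{equation}\label{eq:opt}
\min V/\tau\ \ge\ \rho+\lambda\sigma_*^2/12-3\xi_*-2H/\tau .
\end{equation}
If $H\ge8D$, the span test is always passed.
\end{lemma}
\begin{proof}
Suppose that $\spn(f)\le10H$ and that $x$ minimizes $V-f$. Then $V\ge f+V(x)-f(x)$. By Lemma~\ref{lem:op} and $V=\mathcal TV$,
\begin{equation}\label{eq:touch}
V(x)/\tau\ge\max\big\{\max_aQ_{x,a}(f),\ \max f-H\big\}-f(x).
\end{equation}

Take $f=h-\phi$. Since $\min\phi=0$, the minimizer $x$ has $\phi(x)\le\spn(V-h)\le2H+3$. Hence $\psi(x)<1/2$, and \eqref{eq:psi} gives $\psi(x)-P^\pi\psi(x)=\alpha-\zeta(x)$. Use $\alpha\ge\sum_y\mu(y)\zeta(y)$. Bound the difference quotient of $F$ by $1$ on positive terms and by $3$ on negative terms. This gives
\begin{equation}\label{eq:spread}
\phi(x)-4HF(P^\pi\psi(x))\ge\frac{\lambda\sigma_*^2}{12}-3\xi_*-\frac3\tau-\frac{\lambda\sigma^2(x)}4+\xi(x).
\end{equation}
We claim that $V(x)/\tau\ge\rho+\lambda\sigma_*^2/12-3\xi_*-3/\tau$. There are three cases.

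If $\pi$ jumps from $x$ to $y$, then $f(y)-H-f(x)=\rho+\phi(x)-4HF(P^\pi\psi(x))$. The claim follows from \eqref{eq:touch} and \eqref{eq:spread}.

Otherwise let $z=(x,\pi(x))$. If $Q_z(f)=2+\max f$, then \eqref{eq:touch} gives $V(x)/\tau\ge2$. This suffices, because $\lambda\sigma_*^2\le1$ by Lemma~\ref{lem:var}.

In the remaining case let $n\ge1$ be the sample size of $z$, let $w=n\sigma_z^2$, and let $v=\frac12\hVar_z(R+h)$. By \eqref{eq:dev}, $nv\ge w/4-L/\eta^2$. Since $\Phi$ is increasing and $\Phi(w/4)\ge\Phi(w)/2$,
\[
b_n(v)\ge\frac2n\Phi(w)+\frac{\lambda\sigma_z^2}4+\frac{6L}{\eta n}.
\]
We also have $|(\hat P_z-P_z)(R+h)|\le\frac2n\Phi(w)+\xi_z+L/(\eta n)$. This follows from \eqref{eq:dev} if $\xi_z=\eta\sigma_z^2$, and from \eqref{eq:chi} otherwise. Next, $v\le\hVar_z(R+f)+\hVar_z(\phi)$, so $b_n(\hVar_z(R+f))\ge b_n(v)-2\eta\hVar_z(\phi)$. Combining these bounds with \eqref{eq:absorb},
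\[
Q_z(f)\ge P_z(R+h)-\xi_z+\lambda\sigma_z^2/4-4HF(P_z\psi).
\]
As $P_z(R+h)=\rho+h(x)$, the claim follows from \eqref{eq:touch} and \eqref{eq:spread}. The claim and $\spn(V)\le H+2$ give \eqref{eq:opt}.

Now let $H\ge8D$, let $y$ maximize $V$, and apply \eqref{eq:touch} to $f=-\phi_y$. Suppose that a minimizer $x$ differs from $y$. Some $z=(x,a)$ has $P_zd_y=d_y(x)-1$. By \eqref{eq:absorb}, $R\ge0$ and $b_n\ge7L/(\eta n)$,
\[
Q_z(f)-f(x)\ge\min\{2+\phi_y(x),\ 3\}>2 .
\]
This contradicts $V\le2\tau$. So $y$ minimizes $V+\phi_y$, and $\spn(V)\le\max\phi_y\le6D$. Therefore $\spn(\tilde V)\le6D+1\le H-1$.
\end{proof}

\subsection{The effect of forgetting}\label{sec:forget}
Let $V_t$ be the fixed point at step $t$, and let $W_t=V_t-h$, so that $\spn(W_t)\le3H$. If $n_t\ge1$, let $\cE_t$ be $\cE(W_t)$ computed on the current sample of $z_t$. The function $W_t$ depends on that sample, and (E2) gives only $\cE_t\le m\iota+L$. The next lemma saves a factor of about $m$ on average.

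Its proof combines the leave-one-out construction of \cite{aky} with the union bound over update orders of \cite{zcld}. The order of the erasures takes the place of the order of the steps in an episode. The counting is reminiscent of \cite{mt}.

\begin{lemma}\label{lem:forget}
In a good run, $\sum_{t:n_t\ge1}\cE_t/n_t\le Cm\iota^2L$.
\end{lemma}
\begin{proof}
If $m<2L$, then (E2) gives $\cE_t\le3\iota L$ and we are done; (E4) and (E5) are then taken to be the sure event. Assume $m\ge2L$.

\emph{Step 1: one sample.} A \emph{configuration} specifies a tape and a sample size for every pair. Fix a configuration and a pair $z$ whose sample, on tape $\omega$, is nonempty. Let $V$ be the fixed point for this configuration.

For $q\in[0,2\tau+2]$, replace $Q_z(f)$ by $\min\{q,2+\max f\}$ in $\mathcal T$. The result is again a contraction of $\mathcal F$, and its fixed point $V^q$ does not depend on $\omega$. We have $\|V^q-V^{q'}\|_\infty\le\tau|q-q'|$, and $V=V^q$ for $q=Q_z(V)$. Take a grid for $q$ of mesh $\tau^{-2}$, with at most $5\tau^3$ points. For the sample of $z$, Lemma~\ref{lem:dev} gives
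\begin{equation}\label{eq:loo}
\E\big[e^{\cE(V-h)}\ \big|\ \text{all tapes except }\omega\big]\le5\tau^3\cdot5e\le e^\iota .
\end{equation}

\emph{Step 2: the erased samples.} A \emph{history} is a sequence of at most $m\iota$ moves, starting from the empty configuration. A move names a pair and does one of two things. It either raises the sample size from $n$ to $\max\{1,2n\}\le\tau$, or it erases a nonempty sample and passes to the next tape. We allow at most $m$ erasures. There are at most $(2m+1)^{m\iota}\le e^{m\iota^2/25}$ histories.

Fix a history, whether or not the run follows it. Let $\omega_1,\dots,\omega_r$ be the tapes that it erases, in order. Let $Z_k$ be $\cE(V-h)$ for the $k$th erased sample, with $V$ the fixed point of the configuration just before that erasure. This configuration uses none of $\omega_1,\dots,\omega_{k-1}$, so $Z_k$ does not depend on them.

Integrate over $\omega_1$, then over $\omega_2$, and so on, using \eqref{eq:loo} each time. This gives $\E e^{Z_1+\dots+Z_r}\le e^{m\iota}$. By Markov's inequality and a union bound, the following event fails with probability at most $e^{-L}$:
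\begin{itemize}
\item[(E4)] $Z_1+\dots+Z_r\le m\iota^2+L$ for every history.
\end{itemize}
On (E1) the run follows one of the histories. So, with $I_t$ the indicator of an erasure at step $t$, we have $\sum_tI_t\cE_t\le m\iota^2+L$.

\emph{Step 3: all steps.} For $n_t\ge1$, the variable $Y_t=\min\{1,\cE_t/(m\iota+L)\}$ is determined before step $t$, and $I_t$ has conditional mean $p_t=1/(\iota n_t)$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the process $\exp\sum_t(p_tY_t/2-I_tY_t)$ is a supermartingale. So the following event fails with probability at most $e^{-L}$:
\begin{itemize}
\item[(E5)] $\sum_tp_tY_t\le2\sum_tI_tY_t+2L$.
\end{itemize}
On (E2) the truncation in $Y_t$ has no effect. Hence
\[
\sum_t\cE_t/n_t\le2\iota(m\iota^2+L)+2\iota L(m\iota+L)\le Cm\iota^2L,
\]
where we used $\iota\le L\le m$.
\end{proof}

\subsection{Good runs}\label{sec:good}
Fix $K$ not exceeding the length of the run. All sums over $t$ are over $t\le K$, and $\hcV$ is the value of the counter after $K$ steps. Put
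\[
\cV=\sum_t\sigma_{z_t}^2,\qquad U=mG+\sum_t\Big(g_{z_t}+\lambda\sigma_*^2+\frac{\Var_{z_t}(W_t)}H\Big).
\]

\subsubsection{Bounding $U$}
\begin{lemma}\label{lem:U}
In a good run,
\begin{align}
U&\le C(mG+\lambda\cV+K\xi_*+\Gamma_1),\label{eq:U1}\\
HU&\le C\iota^{-2}(m\theta+\cV)+CHK\xi_* .\label{eq:U2}
\end{align}
\end{lemma}
\begin{proof}
We omit the subscript $z_t$. For $n_t\ge1$ put
\[
e_t=|(\hat P-P)(R+h)|+b_{n_t}\big(2\hVar(R+h)\big)+\frac{9\cE_t}{\eta n_t},
\]
and for $n_t=0$ put $e_t=H+2$. From $\hVar(R+V_t)\le2\hVar(R+h)+2\hVar(W_t)$, $b_n'\le2\eta$ and \eqref{eq:dev}, we get
\[
Q(V_t)-P(R+V_t)\le e_t+7\eta\Var(W_t).
\]
The played action is within $2/\tau$ of the maximum in \eqref{eq:fix}. Also $W_t(x_t)-PW_t+g=V_t(x_t)+\rho-P(R+V_t)$. So \eqref{eq:opt} gives
\begin{equation}\label{eq:drift}
W_t(x_t)-PW_t\le\Big(e_t+7\eta\Var(W_t)+3\xi_*+\frac{3H}\tau\Big)-\Big(g+\frac{\lambda\sigma_*^2}{12}\Big).
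\end{equation}

Let $\varphi_t=3HF\big((\max W_t-W_t)/(3H)\big)$, which takes values in $[0,6H]$. By \eqref{eq:F}, for some $k_t\in[1,3]$,
\[
P\varphi_t-\varphi_t(x_t)=k_t\big(W_t(x_t)-PW_t\big)-\Var(W_t)/(3H).
\]
Both brackets in \eqref{eq:drift} are nonnegative, so
\[
g+\frac{\lambda\sigma_*^2}{12}+\Big(\frac1{3H}-21\eta\Big)\Var(W_t)\le3e_t+9\xi_*+\frac{9H}\tau+\varphi_t(x_t)-P\varphi_t .
\]
We sum this over $t$. The function $\varphi_t$ changes at most $m\iota$ times, so $\sum_t(\varphi_t(x_t)-\varphi_t(x_{t+1}))\le6H(m\iota+1)$. By \eqref{eq:mart} and \eqref{eq:F}, the following event fails with probability at most $e^{-L}$:
\begin{itemize}
\item[(E6)] $\sum_t(\varphi_t(x_{t+1})-P\varphi_t)\le9\eta\sum_t\Var(W_t)+L/\eta$ for all $K$.
\end{itemize}
Since $1/(3H)-30\eta\ge1/(5H)$, we obtain
\begin{equation}\label{eq:U0}
U\le C\Big(mG+K\xi_*+\sum_te_t\Big).
\end{equation}

It remains to sum the $e_t$. The steps with $n_t=0$ and the terms $9\cE_t/(\eta n_t)$ contribute at most $CmG$, by Lemma~\ref{lem:forget}. For the other terms, consider a sample $(\omega,n)$ of a pair $z$, and put $w=n\sigma_z^2$. It is in force for at most $n$ plays of $z$, and $2n\hVar_z(R+h)\le3w+4L/\eta^2$. The function $\Phi$ is subadditive because $\ell$ decreases. By \eqref{eq:chi} and \eqref{eq:bonus}, the sample contributes at most
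\[
C\big(\sqrt{w\chi}+\Phi(w)+\lambda w+HL\big).
\]
The terms $HL$ add up to at most $m\iota HL\le mG$.

Let $\cV_\omega$ be the part of $\cV$ due to tape $\omega$. The values of $w$ that occur on this tape form a geometric sequence bounded by $\cV_\omega$. Since $\log(1+y)\le\sqrt y$, we have $\Phi(w)\le\sqrt{\beta w}+(\theta w)^{1/4}$. Also $\sqrt{\beta\cV_\omega}=\sqrt{G\cdot\lambda\cV_\omega}$ and $\sqrt\theta\le G$. Hence
\[
\sum_n\big(\Phi(w)+\lambda w\big)\le C\big(\sqrt{\beta\cV_\omega}+(\theta\cV_\omega)^{1/4}+\lambda\cV_\omega\big)\le C(G+\lambda\cV_\omega).
\]
Over the at most $2m$ tapes this adds up to $C(mG+\lambda\cV)$.

Finally we bound $\sum_{\omega,n}\sqrt{w\chi}$ in two ways. First, $1/\sqrt\theta\le\lambda$ and
\[
\sqrt{w\chi}\le\sqrt{\beta w}+w/\sqrt\theta+\sqrt{w\,(\chi-\beta-\log(1+w/\theta))_+}.
\]
So the sum is at most $C(mG+\lambda\cV)+\Gamma_1$, and \eqref{eq:U0} gives \eqref{eq:U1}. Second, $\chi\le L$, so the sum is at most $C\sum_\omega\sqrt{L\cV_\omega}\le C(mG+L\cV/G)$. Insert this in \eqref{eq:U0} and multiply by $H$. By \eqref{eq:rel}, which includes $HG=H\lambda\theta\le\iota^{-2}\theta$, we get \eqref{eq:U2}.
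\end{proof}

\subsubsection{Bounding the variances}
\begin{lemma}\label{lem:counter}
In a good run,
\begin{equation}\label{eq:counter}
\cV\le C(\hcV+HU),\qquad\hcV\le C(K+\cV+HU),\qquad\cV\le C(B_HK+HU).
\end{equation}
\end{lemma}
\begin{proof}
At a step with $n_t\ge1$, the sample standard deviations of $R+\tilde V$ and $R+h$ differ by at most $\sqrt{\hVar_{z_t}(W_t)}+1$. By \eqref{eq:dev}, each of $\sigma_{z_t}^2$ and $\hVar_{z_t}(R+\tilde V)$ is therefore at most $C$ times the other, plus
\[
C\Big(1+\Var_{z_t}(W_t)+\frac{H^2(L+\cE_t)}{n_t}\Big).
\]
By Lemma~\ref{lem:forget}, these errors add up to at most $C(K+HU)$. The steps with $n_t=0$ add at most $2mH^2\le CHU$ to $\cV$. As $K\le\hcV$, the first two bounds follow.

For the third, note that $\Var_z(\bar h^2)\le4B_H^2\Var_z(h)$. By \eqref{eq:mart} with $s=1/(8B_H^2)$, the following event fails with probability at most $e^{-L}$:
\begin{itemize}
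\item[(E7)] $\sum_t(P_{z_t}\bar h^2-\bar h(x_{t+1})^2)\le\frac12\sum_t\Var_{z_t}(h)+8B_H^2L$ for all $K$.
\end{itemize}
Summing \eqref{eq:var} then gives $\sum_t\Var_{z_t}(h)\le4B_H(K+U)+18B_H^2L$. Now use $B_H\le2H$, $HL\le G$ and $\sigma_z^2\le\frac12+2\Var_z(h)$.
\end{proof}

\subsection{Completing the proof}\label{sec:complete}
Call a stage good if both of its runs are good. By \eqref{eq:rel}, a stage fails to be good with probability at most $14\tau^6e^{-L}\le\delta\tau^{-3}$.

\begin{lemma}\label{lem:stage}
Let $c_0$ be large enough. For each stage there is a random variable $\Gamma\ge0$ with $\E\Gamma\le C\delta mG$ such that, if the stage is good:
\begin{itemize}
\item[(i)] the regret over any initial part of the stage is at most $C(mG+\Gamma)$;
\item[(ii)] if $H\ge8D$, the stage lasts at least $mG^2/(CB\beta_0)$ steps.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The stopping rule ensures that $\hcV\le m\theta+1+H^2\le2m\theta$ throughout a run. Insert \eqref{eq:U2} in the first bound of \eqref{eq:counter}. For $c_0$ large, the term $C\iota^{-2}\cV$ can be moved to the left side, and we get
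\begin{equation}\label{eq:V}
\cV\le C(m\theta+HK\xi_*).
\end{equation}

In the pilot run $\chi\le L=\beta$, so $\xi_*=\Gamma_1=0$. Then \eqref{eq:V} and \eqref{eq:U1} give $U\le CmG$. Since $K\lambda\sigma_*^2\le U$, the length of the pilot run satisfies $K_p\sigma_*^2\le CmG^2/L$. The main run has at most $2K_pL/\beta_0$ steps. So in both runs, each with its own $\theta$,
\[
K\sigma_*^2\le Cm\theta .
\]
As $H\xi_*\le\sigma_*^2$, \eqref{eq:V} now gives $\cV\le Cm\theta$, that is, $\lambda\cV\le CmG$. Put $\Gamma_2=m\theta\xi_*/\sigma_*^2$. If $\sigma_*=0$, then $\xi_*=0$ and we put $\Gamma_2=0$. Then $K\xi_*\le C\Gamma_2$, and \eqref{eq:U1} gives
\[
U\le C(mG+\Gamma_1+\Gamma_2).
\]

Let $M_K=\sum_{t\le K}\big(P_{z_t}(R+h)-R_t-h(x_{t+1})\big)$ and $\Gamma_3=\max_K\big(M_K-\lambda\sum_{t\le K}\sigma_{z_t}^2-G\big)_+$. By \eqref{eq:mart}, $\Prob\{\Gamma_3>y\}\le e^{-\beta-\lambda y}$, so $\E\Gamma_3\le e^{-\beta}G$. Since $\rho\ge\rho^*$,
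\[
\sum_{t\le K}(\rho^*-R_t)\le\sum_{t\le K}g_{z_t}+M_K+\spn(h)\le C(mG+\Gamma_1+\Gamma_2+\Gamma_3).
\]
Let $\Gamma$ be the sum of $\Gamma_1+\Gamma_2+\Gamma_3$ over the two runs. By \eqref{eq:means}, $e^{-\beta}\le\delta$ and $\sqrt\theta\le G$, we have $\E\Gamma\le C\delta mG$.

(ii) Here $B_H=B$, and by Lemma~\ref{lem:opt} the span test stops neither run. Suppose that a run ends after $K$ steps with $\hcV\ge m\theta$. The last two bounds of \eqref{eq:counter}, together with \eqref{eq:U2} and $H\xi_*\le\sigma_*^2\le5B$, give
\[
m\theta+\cV\le CBK+C\iota^{-2}(m\theta+\cV).
\]
For $c_0$ large this yields $K\ge m\theta/(CB)$. The pilot run must end in this way, so $K_p\ge mG^2/(CBL)$. The main run either ends in this way or lasts at least $K_pL/\beta_0$ steps. In both cases it lasts at least $mG^2/(CB\beta_0)$ steps.
\end{proof}

Now fix $c_0$, and let $C_1$ be the constant in Lemma~\ref{lem:stage}(ii). Write $H_j,G_j,\tau_j,\Gamma^{(j)}$ for the quantities of stage $j$. From \eqref{eq:par}, $2\le G_{j+1}/G_j\le5$, $\tau_{j+1}\le25\tau_j$ and $\tau_j\ge4^j$.

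Let $J$ be the first index with $H_J\ge8D$ and $mG_J^2\ge C_1B\beta_0T$. By minimality, either $H_J\le16D$ or $mG_J^2\le25C_1B\beta_0T$. Hence
\begin{equation}\label{eq:final}
\sum_{j\le J}mG_j\le2mG_J\le C\sqrt{BmT\beta_0}+CDm\Lambda^2(\Lambda+\beta_0).
\end{equation}

With probability at least $1-\delta/2$, all stages are good. The first $T$ steps then lie in stages $1,\dots,J$, by Lemma~\ref{lem:stage}(ii). By Markov's inequality, $\sum_{j\le J}\Gamma^{(j)}\le CmG_J$ with probability at least $1-\delta/2$. Lemma~\ref{lem:stage}(i) and \eqref{eq:final} now give \eqref{eq:main}.

For the expectation, the good stages $j\le J$ contribute at most $CmG_J$. Stage $j$ has at most $2\tau_j$ steps. If $j>J$, it contains one of the first $T$ steps only when stage $j-1$ is not good. All other contributions therefore add up to at most $\sum_{j\le J}2\tau_j\tau_j^{-3}+\sum_{j>J}2\tau_j\tau_{j-1}^{-3}\le C$. \hfill$\square$

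\section{PROOF OF THEOREM 2}\label{app:lower}
The constructions adapt those of \cite{jaksch,dom}, and part (a) uses the bandit argument of \cite{acfs}.

Both constructions have two special states $+$ and $-$, with rewards $1$ and $0$. All other states have reward $1/2$. Under every action, a special state is left with probability $1/b$ and is kept otherwise. Certain pairs of the AMDP are \emph{arms}. A neutral arm leads to $+$ or $-$ with equal probabilities. A favorable arm leads to $+$ with probability $\frac12+\epsilon$ and to $-$ otherwise, where $\epsilon\le1/4$. All remaining pairs move deterministically between non-special states.

Let $u(\pm)=\pm b/2$, and let $u=0$ elsewhere. For every pair $z=(x,a)$,
\begin{equation}\label{eq:u}
P_z(R+u)-u(x)=\tfrac12+\epsilon b\,\mathbf 1\{z\text{ is favorable}\}.
\end{equation}

\subsection{Expected regret}
Take $b=B_0$ and start in $+$. On leaving a special state, the process moves to one of the other $S-2$ states, chosen uniformly. All actions at these states are arms. At each of the $(S-2)N$ corresponding augmented states, one arm is favorable; it is chosen uniformly and independently. As $b\ge2$, the diameter is bounded in terms of $b,S,N$.

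Adding $\epsilon b^2/(b+1)$ to $u$ on the non-special states gives a solution of the optimality equation, with $\rho^*=\frac12+\epsilon b/(b+1)$ and span $b$. So $B\le b$, and
\[
\E\Delta(T)\ge\epsilon b\,\E[\text{number of neutral pulls}]-b .
\]
The times and states of the pulls are independent of the actions and of the favorable arms. Let $Z_x$ be the number of pulls at the augmented state $x$. Put
\[
\nu=\frac{\lceil T/N\rceil}{b(S-2)},\qquad k_0=\lceil8\nu\rceil,\qquad\epsilon=\sqrt{\frac A{24k_0}} .
\]
The assumption on $T$ gives $\nu\ge1$ and $\epsilon\le1/4$.

Condition on the times and states of all pulls, and on the favorable arms outside $x$. Consider the first $k=\min\{Z_x,k_0\}$ pulls at $x$, and compare with the instance in which all arms at $x$ are neutral. One pull of the favorable arm has Kullback--Leibler divergence $-\frac12\log(1-4\epsilon^2)\le3\epsilon^2$. Average over the favorable arm and apply Pinsker's and Jensen's inequalities. The expected number of favorable pulls among these $k$ is then at most $k\big(1/A+\sqrt{3\epsilon^2k/(2A)}\big)\le3k/4$.

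If $p_t$ is the probability of a pull at time $t$, then $p_t+bp_{t+1}=1$. Hence $\sum_x\E Z_x\ge(T-1)/(b+1)\ge T/(4b)$. Each $Z_x$ is stochastically dominated by a binomial variable of mean $\nu$, so $\E Z_x^2\le2\nu^2$. Using $\min\{Z,k_0\}\ge Z-Z^2/(4k_0)$,
\[
\sum_x\E\min\{Z_x,k_0\}\ge\frac T{4b}-\frac{(S-2)N\nu}{16}\ge\frac T{8b}.
\]
Therefore some instance has $\E\Delta(T)\ge\epsilon T/32-b\ge c\sqrt{bSNAT}$.

\subsection{Regret with high probability}
Take $b=D_0/10\ge N+1+\log_2S$. The process starts in a waiting state, and returns there on leaving a special state. In the waiting state, one action stays and the others lead to the root of a binary tree. The tree has $S-3$ nodes, depth at most $\log_2S$, and $\lceil(S-3)/2\rceil$ leaves. Actions at an inner node select a child. All actions at the leaves are arms, so the AMDP has $m'\ge SNA/8$ arms.

The waiting state is reached from anywhere in expected time at most $2b$. From there, any non-special augmented state can be reached, and any chosen arm pulled, within $b$ steps. An attempt to enter $+$ or $-$ at a given index takes expected time at most $2b$, and succeeds with probability at least $1/4$. So $D\le10b$. If exactly one arm is favorable, pulling it repeatedly shows that $\rho^*\ge(1+\epsilon)/2$.

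Let $\Prob_0$ be the law when all arms are neutral, and let $\Prob_z$ be the law when only $z$ is favorable. The expected total number of pulls is at most $T/b+1\le2T/b$. So some arm $z$ is pulled more than $k_0=8T/(bm')$ times with $\Prob_0$-probability at most $1/4$.

By \eqref{eq:u}, under $\Prob_0$ the process $\sum_{t\le T}R_t-T/2+u(x_{T+1})$ is a centered martingale. Its variance is at most $(2T/b)b^2/4+Tb/4\le bT$. By Chebyshev's inequality, the event
\[
\mathcal O=\Big\{\sum_{t\le T}R_t\le T/2+3\sqrt{bT}\ \text{ and $z$ is pulled at most $k_0$ times}\Big\}
\]
has $\Prob_0(\mathcal O)\ge1/2$. It depends on the outcomes of $z$ only through the first $\lfloor k_0\rfloor$. The Cauchy--Schwarz inequality, applied to the likelihood ratio of these outcomes, gives
\[
\tfrac14\le\Prob_0(\mathcal O)^2\le\Prob_z(\mathcal O)(1-4\epsilon^2)^{-k_0}\le\Prob_z(\mathcal O)\,e^{6\epsilon^2k_0}.
\]
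Choose $\epsilon^2=\log(1/(8\delta))/(6k_0)$. The assumption on $T$ gives $\epsilon\le1/4$, and we get $\Prob_z(\mathcal O)\ge2\delta$. On $\mathcal O$, the regret in this instance is at least
\[
\frac{\epsilon T}2-3\sqrt{bT}=\sqrt{bT}\Big(\sqrt{\frac{m'\log(1/(8\delta))}{192}}-3\Big).
\]
For $\delta$ below a universal constant, this is at least $c\sqrt{D_0SNAT\log(1/\delta)}$. \hfill$\square$

\end{document}
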